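\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Nout}{N_{\rm out}}

\title{Sharp Expected Complexity of a Stochastic Adaptive Cubic Regularisation Method under Relative Residual Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the subproblems of the stochastic cubic regularisation method of Bellavia and Gurioli must be solved. The objective has a Lipschitz Hessian, function values are exact, and the derivative estimates are accurate and bounded with probability $p\in(1/2,1)$. Suppose that each subproblem is stopped once the norm of the model gradient has been reduced by a fixed factor $\beta$. For $p=1$ this test preserves the optimal $O(\epsilon^{-3/2})$ complexity of finding an $\epsilon$-stationary point. We show that optimality is lost for every $p<1$. With $\theta=\log p/\log\beta$, the worst-case expected number of iterations has the exact order $\epsilon^{-3+9/(6+4\theta)}$, or $\epsilon^{-2+1/(2+2\theta)}$ if Cauchy decrease is also imposed. The worst case is taken over problems with fixed, sufficiently large constants, over random models and over admissible steps. It is attained, up to a constant factor, in dimension four with exact gradients. We also find the exact order when $\beta$ is replaced by any continuous nondecreasing forcing function $\phi$ of the gradient norm. Optimal complexity holds if and only if $\phi(t)=O(t^\mu)$ for some $\mu>0$. If gradients may be inaccurate too, the loss with fixed $\beta$ occurs even for the standard Krylov solver on convex functions of three variables.
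\end{abstract}

\noindent\textbf{Keywords.} Adaptive cubic regularisation; probabilistic models; forcing terms; worst-case complexity; lower bounds.

\section{Introduction}

Consider the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}f(x),
\end{equation}
where $f$ is bounded below, possibly nonconvex, and has a Lipschitz continuous Hessian. Adaptive Regularisation with Cubics (ARC) finds a point with $\|\nabla f(x)\|\le\epsilon$ in $O(\epsilon^{-3/2})$ iterations \cite{NP,ARC2}, and this order is optimal \cite{CGT10,CDHS}. The same bound holds in expectation when the derivatives are accurate only with a sufficiently large probability $p$ \cite{CS,BG}. In these results the unreliability of the models costs a factor that depends on $p$, and the exponent of $\epsilon$ does not change.

We study the method of Bellavia and Gurioli \cite{BG}. At iteration $k$ it minimises a cubic model $m_k$ approximately, until
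\begin{equation}\label{intro-test}
\|\nabla m_k(s_k)\|\le\beta_k\|\nabla m_k(0)\|,\qquad \beta_k\le\beta<1 .
\end{equation}
Its accuracy requirements on the derivatives are designed around \eqref{intro-test}, and the algorithm admits any such $\beta_k$. The complexity theorem of \cite{BG} is narrower: it needs $p>2/3$ and one of two choices of $\beta_k$ that make the residual of order $\|s_k\|^2$ or $\|s_k\|\|\nabla m_k(0)\|$. The experiments of \cite{BG} use the constant value $\beta_k=1/2$. It is therefore natural to ask whether the theorem extends to constant $\beta_k$, especially because a short summation argument shows that it does when $p=1$.

The answer is negative for every $p<1$, and the true exponent varies continuously with $p$ and $\beta$. The reason is that, under a constant test, about $\log(1/\epsilon)$ \emph{consecutive} accurate iterations may be needed to force one long step. A single inaccurate iteration can undo their work while still decreasing $f$. An uninterrupted sequence of that length has a probability that is a power of $\epsilon$.

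Sections 1.1 and 1.2 discuss earlier work and list our results. Section 2 recalls the algorithm. Section 3 proves an upper bound for general forcing terms, and Section 4 proves the matching lower bound. Section 5 treats the Krylov subproblem solver, and Section 6 concludes.

\medskip\noindent\textbf{Notations.} We use $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $\one_A$ for the indicator of an event $A$. Random quantities and their realisations share the same symbol.

\subsection{Related works}

Test \eqref{intro-test} comes from the inexact Newton methods of Dembo, Eisenstat and Steihaug \cite{DES}, where $\{\beta_k\}$ is called the forcing sequence. In their local theory, constant forcing terms give linear convergence and vanishing ones give superlinear convergence. Cartis, Gould and Toint \cite{ARC1} brought the test to ARC, with $\beta_k$ depending on the gradient norm or on the step length. They proved the $O(\epsilon^{-3/2})$ bound for $\beta_k=\beta\min(1,\|s_k\|)$ in \cite{ARC2}. Birgin et al.\ \cite{Birgin} obtained it for residuals of order $\|s_k\|^2$. Both choices are analysed in \cite{BGM}, the deterministic predecessor of \cite{BG}.

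For probabilistic models, Cartis and Scheinberg \cite{CS} proved the optimal bound in expectation for $p>1/2$. Scheinberg and Xie \cite{SX} added noisy function values, tail bounds and second-order guarantees. Both papers use $\beta_k=\beta\min(1,\|s_k\|)$, while the subproblem test in \cite{BGMT} is tied to the final tolerance. Curtis and Scheinberg \cite{CuS} point out, for a related trust-region method, the difficulty of keeping optimal complexity when stochastic models are minimised approximately. A recent review of inexact oracles is \cite{BCS}. We are not aware of an earlier necessary condition on the forcing terms, or of an ARC complexity exponent that depends on them and on $p$.

Our lower bounds concern a specific algorithm, as do the examples in \cite{CGT10}. They differ in this respect from oracle lower bounds such as \cite{CDHS,Zhou}, which apply to whole classes of methods.

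\subsection{Contributions}

Under the assumptions of \cite{BG} on the objective and on the models, and for $1/2<p<1$, we prove the following.
\begin{itemize}
\item For $\beta_k=\phi(\|\nabla m_k(0)\|)$, with $\phi$ continuous and nondecreasing, we give upper and lower bounds on the expected number of iterations that match up to a constant factor (Theorems \ref{th:upper} and \ref{th:lower}). The lower bound uses exact gradients and an unfavourable choice among the admissible steps. Its objective depends on $\epsilon$, but the problem constants do not.
\item For constant forcing terms the exponent is explicit and always exceeds $3/2$ (Corollary \ref{cor:const}).
\item Optimal complexity holds if and only if the forcing term decays like some positive power, whether it depends on the gradient norm or on the step length (Corollary \ref{cor:iff}). Vanishing forcing terms are not enough. As a by-product, the $O(\epsilon^{-3/2})$ bound of \cite{BG} extends from $p>2/3$ to $p>1/2$.
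\item If gradients may also be inaccurate, a constant forcing term loses optimality even with the usual Krylov steps and a convex objective (Theorem \ref{th:krylov}).
\end{itemize}

\section{The stochastic cubic regularisation algorithm and its residual tests}

\begin{assumption}\label{ass:f}
The function $f$ is in $\mathcal C^2(\R^n)$, its Hessian is Lipschitz continuous with constant $L_H$, and $f(x_0)-\inf f\le\Delta$.
\end{assumption}

Given an estimate $g_k$ of $\nabla f(x_k)$ and a symmetric estimate $B_k$ of $\nabla^2f(x_k)$, let
\[
T_k(s)=f(x_k)+g_k^\top s+\tfrac12s^\top B_ks,\qquad m_k(s)=T_k(s)+\frac{\sigma_k}{3}\|s\|^3 .
\]
Every step is required to satisfy
\begin{equation}\label{base}
m_k(s_k)<m_k(0),\qquad\|\nabla m_k(s_k)\|\le\beta\|g_k\| .
\end{equation}
The following is Algorithm 2.1 of \cite{BG} in this notation.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{Algorithm 2.1: Stochastic ARC with dynamic Hessian accuracy \cite{BG}}
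\begin{description}
\item[Step 0.] Choose $x_0$, $\beta\in(0,1)$, $\alpha\in[0,2/3)$, $0<\eta<1-3\alpha/2$, $\gamma>1$, $c>0$ and $0<\smin\le\sigma_0$. Let $k=0$ and ${\rm flag}=1$.
\item[Step 1.] Obtain $g_k$.
\item[Step 2.] Let $c_k=c$ if ${\rm flag}=1$, and $c_k=\alpha(1-\beta)\|g_k\|$ otherwise. Obtain $B_k$ with requested accuracy $c_k$.
\item[Step 3.] Find $s_k$ satisfying \eqref{base}.
\item[Step 4.] If $\|s_k\|<1$, ${\rm flag}=1$ and $c>\alpha(1-\beta)\|g_k\|$, the iteration \emph{fails at Step 4}. In that case let $x_{k+1}=x_k$, $\sigma_{k+1}=\sigma_k$, ${\rm flag}=0$, increase $k$ and return to Step 1.
\item[Step 5.] Let $\rho_k=\big(f(x_k)-f(x_k+s_k)\big)/\big(T_k(0)-T_k(s_k)\big)$.

If $\rho_k\ge\eta$, the iteration is \emph{successful}: let $x_{k+1}=x_k+s_k$ and $\sigma_{k+1}=\max(\smin,\sigma_k/\gamma)$, with ${\rm flag}=1$ if $\|s_k\|\ge1$ and ${\rm flag}=0$ if not.

Otherwise it is \emph{rejected}: let $x_{k+1}=x_k$ and $\sigma_{k+1}=\gamma\sigma_k$.

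Increase $k$ and return to Step 1.
\end{description}}}
\end{center}

A \emph{forcing function} is a continuous nondecreasing map $\phi:[0,\infty)\to[0,\beta]$ that is positive on $(0,\infty)$. Step 3 may be tightened by one of the tests
\begin{align}
\|\nabla m_k(s_k)\|&\le\phi(\|g_k\|)\,\|g_k\|,\label{tcg}\\
\|\nabla m_k(s_k)\|&\le\phi(\|s_k\|)\,\|g_k\|,\label{tcs}
\end{align}
and, optionally, by the Cauchy condition
\begin{equation}\label{cauchy}
m_k(s_k)\le\min_{t\ge0}m_k(-tg_k).
\end{equation}
For $\phi\equiv\beta$, tests \eqref{tcg} and \eqref{tcs} add nothing to \eqref{base}. If $g_k\ne0$, a global minimiser of $m_k$ satisfies all these conditions. By \cite[Theorem 3.1]{ARC1}, $s$ is a global minimiser if and only if
\begin{equation}\label{global}
(B_k+\sigma_k\|s\|I)s=-g_k,\qquad B_k+\sigma_k\|s\|I\succeq0,
\end{equation}
and it is the only one when this matrix is positive definite. Note that \eqref{global} implies
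\begin{equation}\label{pred}
T_k(0)-T_k(s)=\tfrac12|g_k^\top s|+\tfrac12\sigma_k\|s\|^3 .
\end{equation}

\subsection{Main assumptions on the stochastic process}

For $\epsilon\in(0,1)$, put
\[
G_k=\|\nabla f(x_k)\|,\qquad N_\epsilon=\inf\{k\ge0:G_k\le\epsilon\}.
\]
Only iterations $k<N_\epsilon$ matter. As in \cite{BG}, we assume that Step 3 can be carried out at each of them. Let $\F_{k-1}$ be the $\sigma$-algebra generated by iterations $0,\dots,k-1$, so that $x_k$, $\sigma_k$ and the event $\{k<N_\epsilon\}$ are $\F_{k-1}$-measurable.

\begin{defn}
Given $\kappa,\kappa_g,\kappa_B>0$, iteration $k$ is \emph{accurate} if
\[
\|g_k-\nabla f(x_k)\|\le\kappa(1-\beta)^2\frac{\|g_k\|^2}{\sigma_k^2},\quad
\|B_k-\nabla^2f(x_k)\|\le c_k,\quad\|g_k\|\le\kappa_g,\quad\|B_k\|\le\kappa_B .
\]
This event is denoted by $I_k$.
\end{defn}

\begin{assumption}\label{ass:p}
We have $\Pr(I_k\mid\F_{k-1})\ge p$ on $\{k<N_\epsilon\}$, and $c\ge\alpha(1-\beta)\kappa_g$.
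\end{assumption}

In Sections 3 and 4, a \emph{constant} may depend on the parameters of Step 0 other than $x_0$, and on $p,\Delta,L_H,\kappa,\kappa_g,\kappa_B$. It does not depend on $\epsilon$, $n$ or $\phi$. Two constants from \cite{BG} are
\[
\delta=\kappa\Big(\frac{\kappa_B}{\smin}+1\Big)\max\Big[\frac{\kappa_g}{\smin},\frac{\kappa_B}{\smin}+1\Big],\qquad
\bar\sigma=\max\Big[\frac{6\delta+3\alpha\kappa_B+L_H}{2(1-\eta)-3\alpha},\frac{6\delta+3c+L_H}{2(1-\eta)}\Big].
\]

We treat four settings together by means of two indices. We take $q=3$ in general, and $q=2$ when \eqref{cauchy} is imposed. We take $\ell=2$ in general, and $\ell=1$ when $\smin\ge\bar\sigma$. The index $\ell$ will count the accurate iterations needed per successful one.

The map $\Phi(t)=t\phi(t)$ is an increasing bijection of $[0,\infty)$. Let $\Psi$ be its inverse. The ratio $\Psi(t)/t=1/\phi(\Psi(t))$ is nonincreasing and at least $1/\beta$. Hence
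\begin{equation}\label{psi}
\Psi(t)\ge t/\beta,\qquad\Psi(\lambda t)\ge\lambda\Psi(t)\ \ (0\le\lambda\le1),\qquad\Psi(\lambda t)\le\lambda\Psi(t)\ \ (\lambda\ge1).
\end{equation}

\begin{defn}\label{def:D}
Let $Y_0=\epsilon$ and $Y_{j+1}=\Psi(Y_j)$, and put
\[
j_\epsilon=\min\{j\ge0:Y_j^q\ge p^{\ell j}\epsilon^{3/2}\},\qquad D_\epsilon=p^{\ell j_\epsilon}\epsilon^{3/2}.
\]
\end{defn}

By \eqref{psi}, $Y_i\le\beta^{j-i}Y_j$ for $i\le j$. In particular $j_\epsilon$ is finite, and $j_\epsilon\ge1$ because $\epsilon^q<\epsilon^{3/2}$. We shall prove that the worst-case expected complexity has the order $1/D_\epsilon$.

\section{Complexity analysis of the algorithm}

Assumptions \ref{ass:f} and \ref{ass:p} hold throughout this section. Besides \eqref{base}, we only need the following weak form of \eqref{tcg}:
\begin{equation}\label{weak}
\|\nabla m_k(s_k)\|\le\Phi(\|g_k\|)+\|s_k\|^2\qquad\text{whenever }\|s_k\|\le\sqrt\epsilon .
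\end{equation}

\subsection{Existing and preliminary results}

The first lemma collects the results of \cite{BG} that we use. They require only \eqref{base} of the step.

\begin{lemma}[{\cite[Lemmas 3.1--3.4]{BG}}]\label{lem:BG}
\leavevmode
\begin{itemize}
\item[(i)] If iteration $k$ is successful, then
$f(x_k)-f(x_{k+1})\ge\eta\,(T_k(0)-T_k(s_k))\ge\frac13\eta\smin\|s_k\|^3$.
\item[(ii)] If iteration $k$ is accurate and does not fail at Step 4, then
\[
\|g_k-\nabla f(x_k)\|\le\delta\|s_k\|^2,\qquad\|B_k-\nabla^2f(x_k)\|\le\max[c,\alpha(\kappa_B+\sigma_k)]\,\|s_k\| .
\]
\item[(iii)] An accurate iteration with $\sigma_k\ge\bar\sigma$ is successful or fails at Step 4.
\end{itemize}
\end{lemma}

A failure at Step 4 clears the flag, and only a successful step of norm at least one sets it again. By (i), there are at most $\kappa_u=1+3\Delta/(\eta\smin)$ such failures, as observed in \cite{BGM,BG}. Put
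\begin{gather*}
\hat\sigma=\max(\sigma_0,\gamma\bar\sigma),\qquad J=\lceil\log_\gamma(\hat\sigma/\smin)\rceil,\qquad\tau=(1-\beta)/4,\\
\kappa_1=1+\delta+\max[c,\alpha(\kappa_B+\hat\sigma)]+L_H/2+\hat\sigma .
\end{gather*}

\begin{defn}
Iteration $k$ is \emph{regular} if $\sigma_k\le\hat\sigma$, and this event is denoted by $\Lambda_k$. It is \emph{exceptional} if it fails at Step 4, or if it is successful and $\kappa_1\|s_k\|^2>\tau\epsilon$. A \emph{run} of length $M$ is a set $\{k,\dots,k+M-1\}$ of accurate iterations such that $k$ is regular and $k+M<N_\epsilon$. A run is \emph{clean} if it contains no exceptional iteration.
\end{defn}

By Lemma \ref{lem:BG}(i), there is a constant $\kappa_2$ such that, in every realisation,
\begin{equation}\label{exceptional}
\text{at most }\kappa_2\epsilon^{-3/2}\text{ iterations are exceptional.}
\end{equation}

\begin{lemma}\label{lem:step}
If iteration $k$ is regular, accurate and successful, then
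\begin{equation}\label{next}
G_{k+1}\le\|\nabla m_k(s_k)\|+(\kappa_1-1)\|s_k\|^2 .
\end{equation}
If moreover it is not exceptional, then $\|s_k\|\le\sqrt\epsilon$, $\big|\|g_k\|-G_k\big|\le\tau\epsilon$ and
\begin{equation}\label{contract}
G_{k+1}\le\Phi(G_k+\tau\epsilon)+\tau\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
Write
\begin{align*}
\nabla f(x_k+s_k)-\nabla m_k(s_k)={}&[\nabla f(x_k+s_k)-\nabla f(x_k)-\nabla^2f(x_k)s_k]+[\nabla f(x_k)-g_k]\\
&+[\nabla^2f(x_k)-B_k]s_k-\sigma_k\|s_k\|s_k .
\end{align*}
The first bracket has norm at most $L_H\|s_k\|^2/2$, and Lemma \ref{lem:BG}(ii) bounds the next two terms. This gives \eqref{next}. The other claims follow from $\kappa_1\|s_k\|^2\le\tau\epsilon$, Lemma \ref{lem:BG}(ii), \eqref{weak} and the monotonicity of $\Phi$.
\end{proof}

The next lemma shows that a long clean run must start from a large gradient, and that a large gradient yields a correspondingly large decrease.

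\begin{lemma}\label{lem:run}
There is a constant $\kappa_3>0$ with the following property. If $j\ge1$ and a clean run of length $\ell j+J$ starts at $k$, then
\begin{itemize}
\item[(i)] $G_k\ge Y_j/2$;
\item[(ii)] $f$ decreases by at least $\kappa_3G_k^q$ during the run.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:BG}(iii), an accurate iteration can increase the regulariser only from a value below $\bar\sigma$. Hence the regulariser is at most $\hat\sigma$ during the run and immediately after it. Suppose that the run has $S$ successful and $U$ rejected iterations, so that $S+U=\ell j+J$. Then $\smin\gamma^{U-S}\le\hat\sigma$, which gives
\begin{equation}\label{US}
U\le S+J .
\end{equation}
If $\ell=1$, we even have $U=0$. In both cases $S\ge j$.

(i) Let $k_1<\dots<k_j$ be the first $j$ successful iterations of the run. Going backwards, define $h_0=G_{k_j+1}-\tau\epsilon$ and $h_i=G_{k_{j+1-i}}-\tau\epsilon$ for $1\le i\le j$. Since $k_j+1<N_\epsilon$, we have $h_0\ge(1-\tau)\epsilon$. Rejected iterations do not move the iterate, so \eqref{contract} gives
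\[
h_i\ge\Psi(h_{i-1})-2\tau\epsilon .
\]
Let $\lambda_i=1-2\tau(1+\beta+\dots+\beta^i)$, which lies in $[1/2,1]$. Then $h_0\ge\lambda_0Y_0$. If $h_{i-1}\ge\lambda_{i-1}Y_{i-1}$, then \eqref{psi} and $\epsilon\le\beta^iY_i$ yield
\[
h_i\ge\lambda_{i-1}Y_i-2\tau\beta^iY_i=\lambda_iY_i .
\]
Therefore $G_k=G_{k_1}\ge h_j\ge Y_j/2$.

(ii) Consider iteration $k_1$ and drop its index. Lemma \ref{lem:step} gives $\|g\|\ge G_k-\tau\epsilon\ge G_k/2$ and $\|s\|\le1$. By \eqref{base},
\[
(1-\beta)\|g\|\le\big\|Bs+\sigma\|s\|s\big\|\le(\kappa_B+\hat\sigma)\|s\| .
\]
For $q=3$ the claim now follows from Lemma \ref{lem:BG}(i). For $q=2$, use \eqref{cauchy} with $t=(1+\kappa_B+\hat\sigma\kappa_g)^{-1}$ to obtain
\[
T(0)-T(s)\ge m(0)-m(-tg)\ge t\|g\|^2\Big(1-\frac{t\kappa_B}2-\frac{t^2\hat\sigma\kappa_g}3\Big)\ge\frac t2\|g\|^2 ,
\]
and apply Lemma \ref{lem:BG}(i) again.
\end{proof}

\subsection{Bound on the expected number of steps with $\sigma_k>\hat\sigma$}

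Let $N_{\rm reg}=\sum_{k<N_\epsilon}\one_{\Lambda_k}$. The remaining iterations are controlled by the random walk argument of \cite{CS}. We charge failures at Step 4 to the constant $\kappa_u$, and this is what removes the restriction $p>2/3$ of \cite{BG}.

\begin{lemma}\label{lem:irr}
If $p>1/2$, then $(2p-1)\E[N_\epsilon]\le2p\,\E[N_{\rm reg}]+\kappa_u$.
\end{lemma}

\begin{proof}
Let $Z_k=\max(0,\lceil\log_\gamma(\sigma_k/\hat\sigma)\rceil)$, so that $Z_0=0$ and $Z_{k+1}\le Z_k+1$. An accurate iteration that is not regular either fails at Step 4 and leaves $Z_k$ unchanged, or is successful and lowers it by one. Thus
\[
Z_{k+1}-Z_k\le1-2\,\one_{I_k}(1-\one_{\Lambda_k})+\one_{\{k\text{ fails at Step 4}\}} .
\]
Fix an integer $\bar k$, sum over $k<N'=\min(N_\epsilon,\bar k)$ and take expectations. Since $Z_{N'}\ge0$ and $\Lambda_k\in\F_{k-1}$,
\[
0\le\E[N']-2p\,\E\Big[N'-\sum_{k<N'}\one_{\Lambda_k}\Big]+\kappa_u .
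\]
Rearrange and let $\bar k\to\infty$.
\end{proof}

\subsection{Bound on the expected number of steps with $\sigma_k\le\hat\sigma$}

The following lemma adapts the classical formula for the waiting time of a success run \cite[Chapter XIII]{Feller}. Counting disjoint runs avoids the loss of a logarithmic factor.

\begin{lemma}\label{lem:count}
Let $M\ge1$, and let $\mathcal E_k\subseteq\Lambda_k$ be events in $\F_{k-1}$. Suppose that no realisation contains more than $K$ pairwise disjoint runs of length $M$, each starting at an index $k$ for which $\mathcal E_k$ occurs. Then
\[
\E\Big[\sum_{k<N_\epsilon}\one_{\mathcal E_k}\Big]\le(K+1)\sum_{i=1}^Mp^{-i}.
\]
\end{lemma}

\begin{proof}
We define a counter $R_k\in\{0,\dots,M-1\}$, with $R_0=0$. Call iteration $k$ \emph{active} if $R_k>0$ or $\mathcal E_k$ occurs; this is decided by $\F_{k-1}$. If $k$ is inactive or inaccurate, let $R_{k+1}=0$. If it is active and accurate, let $R_{k+1}=R_k+1$, except that when $R_k+1=M$ we record a completed block and let $R_{k+1}=0$.

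Put $h(r)=\sum_{i=1}^rp^{-i}$, so that $h(0)=0$ and $p\,h(r+1)=h(r)+1$. Let $V_k$ be $h(R_k)$ plus $h(M)$ times the number of blocks completed in iterations $0,\dots,k-1$. An inactive iteration leaves $V_k$ unchanged. For an active one,
\[
V_{k+1}-V_k=\one_{I_k}h(R_k+1)-h(R_k),
\]
whose conditional expectation is at least one. With $N'=\min(N_\epsilon,\bar k)$, it follows that
\[
\E\Big[\sum_{k<N'}\one_{\mathcal E_k}\Big]\le\E[V_{N'}].
\]
The completed blocks are disjoint runs of the kind in the statement. The only possible exception is a block that ends at iteration $N_\epsilon-1$, and then $R_{N'}=0$. Hence $V_{N'}\le(K+1)h(M)$. Let $\bar k\to\infty$.
\end{proof}

\begin{theorem}\label{th:upper}
Let Assumptions \ref{ass:f} and \ref{ass:p} hold with $1/2<p<1$. Suppose that the steps satisfy \eqref{base} and \eqref{weak}, as well as \eqref{cauchy} if $q=2$, and that $\smin\ge\bar\sigma$ if $\ell=1$. Then
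\[
\E[N_\epsilon]\le\frac{\kappa_{\rm up}}{D_\epsilon}=\kappa_{\rm up}\,p^{-\ell j_\epsilon}\epsilon^{-3/2},
\]
where the constant $\kappa_{\rm up}$ is independent of $\epsilon$, $n$ and $\phi$.
\end{theorem}

\begin{proof}
Let $j=j_\epsilon$. We apply Lemma \ref{lem:count} twice.

First take $\mathcal E_k=\Lambda_k\cap\{G_k<Y_j/2\}$ and $M=\ell j+J$. By Lemma \ref{lem:run}(i), none of the runs concerned is clean. By \eqref{exceptional}, we may take $K=\kappa_2\epsilon^{-3/2}$.

Next take $\mathcal E_k=\Lambda_k\cap\{G_k\ge Y_j/2\}$ and $M=\ell+J$. By Lemma \ref{lem:run}(ii), each clean run of this kind decreases $f$ by at least $\kappa_3(Y_j/2)^q\ge\kappa_3D_\epsilon/8$. Since $f(x_k)$ is nonincreasing, we may take $K=\kappa_2\epsilon^{-3/2}+8\Delta/(\kappa_3D_\epsilon)$.

Adding the two bounds and using $\sum_{i=1}^Mp^{-i}\le p^{-M}/(1-p)$, we get
\[
\E[N_{\rm reg}]\le\frac{p^{-J}}{1-p}\Big[(\kappa_2\epsilon^{-3/2}+1)p^{-\ell j}+\Big(\kappa_2\epsilon^{-3/2}+\frac{8\Delta}{\kappa_3D_\epsilon}+1\Big)p^{-\ell}\Big].
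\]
This is at most a constant times $1/D_\epsilon$. Lemma \ref{lem:irr} completes the proof.
\end{proof}

For comparison, no tightening of \eqref{base} is needed when $p=1$. The proof is a routine summation, in the same spirit as the analysis of lagged accuracy conditions in \cite{WZLL}, and we claim no novelty for it.

\begin{proposition}\label{prop:det}
Let Assumptions \ref{ass:f} and \ref{ass:p} hold with $p=1$. Under \eqref{base} alone, $N_\epsilon$ is almost surely at most a constant times $\epsilon^{-3/2}$.
\end{proposition}

\begin{proof}
We may assume $N_\epsilon\ge1$. Almost surely all iterations are accurate, hence regular, and $G_0\le\kappa_g+\kappa\kappa_g^2/\smin^2$. At a successful iteration, \eqref{base}, \eqref{next} and Lemma \ref{lem:BG}(ii) give $G_{k+1}\le\beta G_k+2\kappa_1\|s_k\|^2$. By convexity of $t\mapsto t^{3/2}$,
\[
(1-\beta)G_k^{3/2}\le G_k^{3/2}-G_{k+1}^{3/2}+(1-\beta)^{-1/2}(2\kappa_1)^{3/2}\|s_k\|^3 .
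\]
By Lemma \ref{lem:BG}(i), the right-hand sides sum to at most a constant. So there are $O(\epsilon^{-3/2})$ successful iterations before $N_\epsilon$. The rejected iterations are bounded as in \eqref{US}, and at most $\kappa_u$ fail at Step 4.
\end{proof}

\section{A matching lower bound}

\subsection{The example}

Fix the parameters of Step 0, $p\in(0,1)$, $q\in\{2,3\}$, $\ell\in\{1,2\}$ and a forcing function $\phi$. The construction needs no relation between $\smin$ and $\bar\sigma$. Put
\[
A=2+8\gamma\sigma_0,\qquad r=\frac{D_\epsilon^{1/3}}{\sqrt A},\qquad a=\frac{Ar^3}{2\epsilon}.
\]
Since $D_\epsilon\le\epsilon^{3/2}$, we have $Ar^2\le\epsilon$ and $a\le r/2$. Fix a compactly supported $\chi\in\mathcal C^\infty(\R)$ with $\chi(t)=t$ on $[-2,2]$, and define
\begin{equation}\label{hard}
f(u,y,z,w)=-\chi(2\epsilon u)+Q(\chi(y),\chi(z))+(\ell-1)(A+1)\chi(w)^3,
\end{equation}
where $Q(y,z)=y^2/2$ if $q=2$, and $Q(y,z)=yz$ if $q=3$. There is a number $\kappa_*$ that bounds $2|f|$ and the norms of the first three derivatives of $f$, for all $\epsilon\in(0,1)$. It depends only on $\gamma\sigma_0$, and it is an absolute constant if $\ell=1$.

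The method has to descend a long slope in the variable $u$. The variable $y$ carries a gradient component that can be reduced cheaply, so that the residual test is met with little progress in $u$. The variable $w$ serves only to cause rejections. The values taken by $y$ are
\[
y_0=0,\qquad y_i=\Psi(y_{i-1}+3\epsilon)\quad(i\ge1).
\]
They satisfy $y_i-y_{i-1}\ge3\epsilon$. Let $d$ be the largest index with $y_d^q\le r^3$. Since $r<1$, we have $y_d\le r$.

\begin{lemma}\label{lem:depth}
There is a constant $\kappa_4$ such that $p^{\ell d}\epsilon^{3/2}\le\kappa_4D_\epsilon$.
\end{lemma}

\begin{proof}
It suffices to bound $j_\epsilon-d$ from above by a constant, so suppose that $d+1\le j_\epsilon-1$. By induction, using \eqref{psi} and $\epsilon\le\beta^iY_i$,
\[
y_i+3\epsilon\le3(1+\beta+\dots+\beta^i)Y_i .
\]
The maximality of $d$ and the minimality of $j_\epsilon$ then give
\[
A^{-3/2}D_\epsilon=r^3<y_{d+1}^q\le\Big(\frac{3\beta^{\,j_\epsilon-d-2}}{1-\beta}\Big)^qY_{j_\epsilon-1}^q<\Big(\frac{3\beta^{\,j_\epsilon-d-2}}{1-\beta}\Big)^qp^{-\ell}D_\epsilon .
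\]
Dividing by $D_\epsilon$ bounds $\beta^{\,j_\epsilon-d}$ from below by a positive constant.
\end{proof}

We now specify the models and the steps. Let $x_0=(0,y_d,0,0)$. Let $\xi_0,\xi_1,\dots$ be independent, with $\Pr(\xi_k=1)=p$ and $\Pr(\xi_k=0)=1-p$. We always take $g_k=\nabla f(x_k)$, and we take $B_k=\nabla^2f(x_k)$ when $\xi_k=1$. Denote by $u_k$ the first coordinate of $x_k$, and let
\begin{equation}\label{nout}
\Nout=\inf\{k:2\epsilon u_k>1\}.
\end{equation}
From iteration $\Nout$ on, we use exact derivatives and global minimisers of the model. Before that, the iterate will have the form $x_k=(u_k,y_i,0,0)$ with $u_k\ge0$ and $0\le i\le d$. We call $i$ its \emph{level}, and choose the step as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Move & Condition & Step $s_k$\\
\midrule
long & $\xi_k=1$, $i=0$ & $(\sqrt{2\epsilon/\sigma_k},\,0,\,0,\,0)$\\
wasted & $\xi_k=1$, $i\ge1$, $\ell=2$ and $\sigma_k\le\sigma_0$ & $(a,\,y_{i-1}-y_i,\,0,\,r)$\\
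down & $\xi_k=1$, $i\ge1$, otherwise & $(a,\,y_{i-1}-y_i,\,0,\,0)$\\
reset & $\xi_k=0$ & $(a,\,y_d-y_i,\,0,\,0)$\\
\bottomrule
\end{tabular}
\end{center}
For a reset, the Hessian estimate is
\begin{equation}\label{badB}
B_k=\frac{g_kg_k^\top}{|g_k^\top s_k|}-\sigma_k\|s_k\|I .
\end{equation}

\begin{lemma}\label{lem:moves}
There is a constant $\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $k<\Nout$. The iterate has the stated form, and $\sigma_k\le\gamma\sigma_0$. The step satisfies \eqref{base} and \eqref{tcg}, and also \eqref{cauchy} if $q=2$. Iteration $0$ fails at Step 4. For $k\ge1$, wasted moves are rejected and all other moves are successful.
\end{lemma}

\begin{proof}
We argue by induction on $k$. For small $\epsilon$ all the steps have norm less than one, and $\chi$ acts as the identity around the iterates and the trial points. Also $\alpha\|g_0\|\le\alpha(2\epsilon+r)<c$. So iteration $0$ fails at Step 4, and the flag then stays at zero.

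At level $i$ the gradient is $(-2\epsilon,y_i,0,0)$ if $q=2$, and $(-2\epsilon,0,y_i,0)$ if $q=3$. The true Hessian $H$ is that of $Q$, padded with zeros. Every move other than a long one has $\|s_k\|\le2r$, and hence
\begin{equation}\label{small}
\sigma_k\|s_k\|^2\le Ar^2\le\epsilon,\qquad\sigma_k\|s_k\|^3\le(A-2)r^3 .
\end{equation}

\emph{Long moves.} Here $Hs_k=0$ and $\nabla m_k(s_k)=0$. The step minimises $m_k$ along $-g_k$, and $\rho_k=1$.

\emph{Down and wasted moves.} The vector $g_k+Hs_k$ is the gradient at level $i-1$. By \eqref{small},
\[
\|\nabla m_k(s_k)\|\le y_{i-1}+2\epsilon+\epsilon=\Phi(y_i)\le\Phi(\|g_k\|),
\]
which is \eqref{tcg}. The predicted decrease is
\[
T_k(0)-T_k(s_k)=2\epsilon a+Q(y_i,0)-Q(y_{i-1},0)\in\big[Ar^3,(A+\tfrac12)r^3\big].
\]
By \eqref{small}, $m_k(0)-m_k(s_k)\ge2r^3$, so \eqref{base} holds. If $q=2$, then, since $y_i\ge3\epsilon$, the model decrease along $-g_k$ is at most
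\[
\frac{\|g_k\|^4}{2g_k^\top Hg_k}=\frac{(y_i^2+4\epsilon^2)^2}{2y_i^2}\le2y_i^2\le2r^3 .
\]
So \eqref{cauchy} holds too. A down move has $\rho_k=1$. For a wasted move, the actual decrease is the predicted one minus $(A+1)r^3$, which is negative. The move is rejected, and $\sigma_{k+1}=\gamma\sigma_k\le\gamma\sigma_0$.

\emph{Resets.} If $q=3$, then $g_k^\top s_k=-Ar^3$ and $s_k^\top Hs_k=0$. If $q=2$, then $g_k^\top s_k=-Ar^3+y_i(y_d-y_i)$ and $s_k^\top Hs_k=(y_d-y_i)^2$, with $y_d^2\le r^3$. In both cases \eqref{small} gives
\[
-g_k^\top s_k\ge(A-1)r^3\ge s_k^\top Hs_k+\sigma_k\|s_k\|^3 .
\]
Thus \eqref{badB} is well defined and \eqref{global} holds, so $s_k$ is a global minimiser of $m_k$. The actual decrease is $|g_k^\top s_k|-\frac12s_k^\top Hs_k$. By the last display, this is at least the predicted decrease \eqref{pred}. Hence $\rho_k\ge1$.
\end{proof}

\begin{theorem}\label{th:lower}
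Fix the parameters of Step 0, $p\in(0,1)$, $q\in\{2,3\}$ and $\ell\in\{1,2\}$. Let $\Delta,L_H,\kappa_g,\kappa_B\ge\kappa_*$ and $c\ge\alpha(1-\beta)\kappa_g$. There are constants $\epsilon_0,\kappa_{\rm low}>0$ with the following property. For every forcing function $\phi$ and every $\epsilon\le\epsilon_0$, the example above satisfies Assumptions \ref{ass:f} and \ref{ass:p}, its steps satisfy \eqref{base} and \eqref{tcg}, as well as \eqref{cauchy} if $q=2$, and
\[
\Pr\big(N_\epsilon\ge\kappa_{\rm low}/D_\epsilon\big)\ge1/2 .
\]
\end{theorem}

\begin{proof}
An iteration with exact derivatives is accurate, so the two assumptions hold. The steps are admissible by Lemma \ref{lem:moves}. Since $G_k\ge2\epsilon$ for $k<\Nout$, we have $N_\epsilon\ge\Nout$.

After iteration $0$ and after each successful iteration, the regulariser is at most $\sigma_0$. So, when $\ell=2$, every down move immediately follows a wasted move. After iteration $0$ and after each reset the level is $d$, and reaching level $0$ from there takes at least $\ell d$ iterations. A long move at iteration $k$ therefore requires $k>\ell d$ and $\xi_{k-1}=\dots=\xi_{k-\ell d}=1$. This has probability at most $p^{\ell d}$.

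A long move increases $2\epsilon u_k$ by at most $(2\epsilon)^{3/2}\smin^{-1/2}$. Any other move increases it by at most $2\epsilon a=A^{-1/2}D_\epsilon$. By Markov's inequality and Lemma \ref{lem:depth}, for every integer $\bar k\ge0$,
\[
\Pr(\Nout\le\bar k)\le\E\big[2\epsilon u_{\min(\bar k,\Nout)}\big]\le\bar k\,\kappa_5D_\epsilon,\qquad\kappa_5=A^{-1/2}+2^{3/2}\kappa_4\smin^{-1/2}.
\]
Take $\kappa_{\rm low}=1/(2\kappa_5)$ and $\bar k=\lfloor\kappa_{\rm low}/D_\epsilon\rfloor$.
\end{proof}

\subsection{Consequences for the choice of the forcing terms}

Fix $p\in(1/2,1)$, one of the four settings $(q,\ell)$, and parameters and problem constants as in Theorem \ref{th:lower}. The setting $\ell=1$ is not empty, because $\kappa_*$ is then absolute and $\bar\sigma$ is nonincreasing in $\smin$. For a given residual test, let $W(\epsilon)$ be the supremum of $\E[N_\epsilon]$ over all dimensions, all objectives and models satisfying Assumptions \ref{ass:f} and \ref{ass:p}, and all admissible steps. For test \eqref{tcg}, Theorems \ref{th:upper} and \ref{th:lower} give
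\begin{equation}\label{sharp}
\frac{\kappa_{\rm low}}{2D_\epsilon}\le W(\epsilon)\le\frac{\kappa_{\rm up}}{D_\epsilon}\qquad(\epsilon\le\epsilon_0).
\end{equation}
For a constant forcing function $\phi\equiv b\le\beta$ we have $Y_j=\epsilon b^{-j}$, and so
\begin{equation}\label{jconst}
j_\epsilon=\Big\lceil\frac{(q-3/2)\log(1/\epsilon)}{q\log(1/b)+\ell\log(1/p)}\Big\rceil .
\end{equation}
Taking $b=\beta$ and substituting in \eqref{sharp} proves the following.

\begin{corollary}\label{cor:const}
For the constant forcing term $\beta$, and with $\theta=\log p/\log\beta$,
\[
W(\epsilon)=\Theta(\epsilon^{-\omega_{q,\ell}}),\qquad\omega_{q,\ell}=\frac32+\Big(q-\frac32\Big)\frac{\ell\theta}{q+\ell\theta}>\frac32 .
\]
In particular,
\[
\omega_{3,2}=3-\frac9{6+4\theta},\qquad\omega_{2,2}=2-\frac1{2+2\theta},\qquad\omega_{2,1}=2-\frac1{2+\theta}.
\]
\end{corollary}

The exponent $\omega_{3,2}$ exceeds the exponent $2$ of steepest descent when $p<\beta^{3/4}$. The exponent $\omega_{2,2}$ exceeds the exponent $7/4$ of restarted accelerated gradient descent \cite{LL} when $p<\beta$. Both methods apply to \eqref{hard}, whose gradients are exact.

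The experiments of \cite{BG} use $\beta=0.5$ and the nominal probability $p=0.8^2$. The three exponents displayed are then about $1.95$, $1.70$ and $1.62$. These are worst cases under Assumption \ref{ass:p}, and they are not predictions for the subsampled problems tested there.

\begin{corollary}\label{cor:iff}
Let $\phi$ be a forcing function, used in either \eqref{tcg} or \eqref{tcs}. Then $W(\epsilon)=O(\epsilon^{-3/2})$ as $\epsilon\to0$ if and only if $\phi(t)=O(t^\mu)$ as $t\to0$ for some $\mu>0$.
\end{corollary}

\begin{proof}
Suppose that $\phi(t)=O(t^\mu)$. Since $\phi$ is bounded, there is a $C$ with $\phi(t)\le Ct^\mu$ for all $t$.

For \eqref{tcg}, we have $\Psi(t)\ge(t/C)^{1/(1+\mu)}$. Hence $Y_j\ge C_j\epsilon^{(1+\mu)^{-j}}$, with $C_j>0$ independent of $\epsilon$. Fix $j$ with $q(1+\mu)^{-j}<3/2$. Then $j_\epsilon\le j$ for small $\epsilon$, and Theorem \ref{th:upper} gives the claim.

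For \eqref{tcs}, condition \eqref{weak} holds with the constant forcing function $b=\phi(\sqrt\epsilon)\le C\epsilon^{\mu/2}$. For this $b$, the index \eqref{jconst} stays bounded as $\epsilon\to0$. Theorem \ref{th:upper} again gives the claim, because $\kappa_{\rm up}$ does not depend on the forcing function.

Conversely, apply Theorem \ref{th:lower} with the constant forcing function $b=\phi(\epsilon)$. Only down and wasted moves have a nonzero residual, and for them $\|g_k\|\ge\epsilon$ and $\|s_k\|\ge\epsilon$. So the example satisfies both \eqref{tcg} and \eqref{tcs} for the given $\phi$. If $W(\epsilon)=O(\epsilon^{-3/2})$, the index \eqref{jconst} must be bounded by some $j_*$ for all small $\epsilon$. This gives
\[
3\log(1/b)+2\log(1/p)\ge\frac{\log(1/\epsilon)}{2j_*},
\]
that is, $\phi(\epsilon)\le p^{-2/3}\epsilon^{1/(6j_*)}$.
\end{proof}

For instance, $\phi(t)=\beta\min(1,t^{0.01})$ gives the optimal order, whereas $\phi(t)=\beta/\log(e+1/t)$ does not.

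The sufficiency part uses only Theorem \ref{th:upper}, so it holds for any problem constants. It covers both tests analysed in \cite{BG}. One is \eqref{tcs} with $\phi(t)=\beta\min(1,t)$. The other is $\|\nabla m_k(s_k)\|\le\beta\min(\|s_k\|^2,\|g_k\|)$, which implies \eqref{weak} for every $\phi$. Their $O(\epsilon^{-3/2})$ bound thus holds for all $p>1/2$, and without global Lipschitz continuity of the gradient.

\section{A lower bound for the Krylov subproblem solver}

The steps in Section 4 were chosen unfavourably. We now show that optimality is also lost with the standard solver of \cite{ARC1}. For $i=1,2,\dots$, this solver computes a global minimiser of $m_k$ on $\mathrm{span}\{g_k,B_kg_k,\dots,B_k^{i-1}g_k\}$. We call the first of these points that satisfies \eqref{base} the \emph{Krylov step}. It satisfies \eqref{cauchy}, since the first point tried is the Cauchy point.

Fix the parameters of Step 0, $p\in(0,1)$ and $\omega\in(3/2,\omega_{2,1})$. In this section implied constants may also depend on $\omega$. There is a number $b_0\in(0,\beta)$ such that $\omega=2-1/(2+\theta_0)$ with $\theta_0=\log p/\log b_0$. Choose $b_0<b<b_1<\beta$ and put $Y=\epsilon^{\omega/2}$. As $\epsilon\to0$,
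\begin{equation}\label{scales}
\epsilon=o(Y),\qquad Y^2=o(\epsilon^{3/2}),\qquad(\epsilon/Y)^{\theta_0}\epsilon^{3/2}=Y^2 .
\end{equation}
Fix a convex $\psi\in\mathcal C^\infty(\R)$ that equals $-t$ for $t\le2$ and is constant for $t\ge3$. For $(u,y)\in\R\times\R^2$, define
\begin{equation}\label{convex}
f(u,y)=\psi(2\epsilon u)+\tfrac12y^\top Py,\qquad P=\mathrm{diag}(1-b,1+b).
\end{equation}
Where $2\epsilon u\le2$, the gradient is $(-2\epsilon,v)$ with $v=Py$, and the Hessian is $H=\mathrm{diag}(0,P)$.

The next lemma shows that the classical zigzag of steepest descent \cite{Akaike} persists in spite of the slope in $u$ and the cubic term.

\begin{lemma}\label{lem:zigzag}
There are $\iota\in(0,1)$ and $C>0$, independent of $\epsilon$, with the following property. Let $g_k=(-2\epsilon,v)$ with $v_1v_2\ne0$, let $B_k=H$ and let $\sigma_k\le\sigma_0$. Put
\[
\lambda(v)=\log|v_2/v_1|,\qquad\zeta(v)=\epsilon^2/\|v\|^2+\|v\|,
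\]
and suppose that $|\lambda(v)|\le\iota$ and $\zeta(v)\le\iota$. Then the Krylov step is $-tg_k$ for some $t\in(0,2]$, and $v^+=v-tPv$ satisfies
\[
b_0\|v\|\le\|v^+\|\le b_1\|v\|,\qquad|\lambda(v^+)|\le|\lambda(v)|+C\zeta(v).
\]
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(v)$ and $\zeta=\zeta(v)$. Since $v^\top Pv=(1+b\tanh\lambda)\|v\|^2$, the Cauchy point $-tg_k$ satisfies
\[
\frac1t=\frac{1+b\tanh\lambda}{1+4\epsilon^2/\|v\|^2}+\sigma_kt\|g_k\| .
\]
For small $\iota$ this gives $t\le2$, and also $\|g_k\|\le2\|v\|$. Hence $1/t=1+b\nu$ with $\nu=\tanh\lambda+O(\zeta)$, and
\[
v^+=tb\,\big((1+\nu)v_1,\,-(1-\nu)v_2\big).
\]
It follows that $\|v^+\|=(b+O(\iota))\|v\|$ and that
\[
\lambda(v^+)=\lambda-2\operatorname{artanh}\nu=-\lambda+O(\zeta).
\]
Finally,
\[
\|\nabla m_k(-tg_k)\|\le\|v^+\|+2\epsilon+\sigma_0t^2\|g_k\|^2\le\big(b+O(\sqrt\iota)\big)\|v\| .
\]
For $\iota$ small enough, the bounds on $\|v^+\|$ hold and the Cauchy point satisfies \eqref{base}.
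\end{proof}

\begin{theorem}\label{th:krylov}
Let $p\in(0,1)$, $\theta=\log p/\log\beta$ and $3/2<\omega<2-1/(2+\theta)$. Run Algorithm 2.1 with Krylov steps on the convex function \eqref{convex}. For all small $\epsilon$, there are a starting point and uniformly bounded estimates $(g_k,B_k)$, exact with conditional probability at least $p$, such that
\[
\Pr(N_\epsilon\ge\kappa_6\epsilon^{-\omega})\ge1/2,
\]
with $\kappa_6>0$ independent of $\epsilon$. Assumptions \ref{ass:f} and \ref{ass:p} hold with absolute constants $\Delta,L_H,\kappa_g,\kappa_B$, provided that $c\ge\alpha(1-\beta)\kappa_g$.
\end{theorem}

\begin{proof}
Let $\xi_k$ and $\Nout$ be as in Section 4. Put
\[
v^*=(Y,Y),\qquad x_0=(0,P^{-1}v^*),\qquad a=\frac{2Y^2}{(1-b^2)\epsilon}.
\]
Then $\frac12(v^*)^\top P^{-1}v^*=\epsilon a/2$, and \eqref{scales} gives $Y=o(a)$ and $a^2=o(\epsilon)$. If $\xi_k=1$ or $k\ge\Nout$, the estimates are exact. Otherwise, with $\nabla f(x_k)=(-2\epsilon,v)$, let
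\[
s=\big(a,P^{-1}(v^*-v)\big),\qquad g_k=-\frac{2\epsilon}{\|s\|}\,s,\qquad B_k=\Big(\frac{2\epsilon}{\|s\|}-\sigma_k\|s\|\Big)I .
\]
For small $\epsilon$ we have $f(x_0)-\inf f\le4$. The second and third derivatives of $f$ are bounded by absolute constants. So is the gradient on the level set of $x_0$, which contains all iterates. This verifies the assumptions.

\emph{Acceptance of the steps.} We show by induction that $G_k\le2Y$ and $\sigma_k\le\sigma_0$ for $k<\Nout$, and that these iterations are successful, except for iteration $0$. All the steps below are $o(1)$, and $\|g_0\|=o(1)$. So, as before, iteration $0$ is the only one that fails at Step 4.

If $\xi_k=0$, then by \eqref{global} the vector $s$ is the unique global minimiser of the model. It is parallel to $g_k$, so it is the Krylov step. We have $\|s\|=(1+o(1))a$. By \eqref{pred}, the predicted decrease is $\epsilon\|s\|+\sigma_k\|s\|^3/2=(1+o(1))\epsilon a$. The actual decrease is at least $2\epsilon a-\epsilon a/2$. Hence $\rho_k\ge1$, and the step resets $v$ to $v^*$. Moreover $\|g_k\|=2\epsilon$ and $\|B_k\|=o(1)$, so these estimates are bounded as well.

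If $\xi_k=1$, then $m_k(s_k)<m_k(0)$ gives
\[
\frac{\smin}3\|s_k\|^3\le2\epsilon\|s_k\|+\tfrac12v^\top P^{-1}v=2\epsilon\|s_k\|+o(\epsilon^{3/2}).
\]
Thus $\|s_k\|=O(\sqrt\epsilon)$. Along this step $f$ agrees with its quadratic model, so $\rho_k=1$. The new gradient norm is at most $\beta G_k+\sigma_k\|s_k\|^2\le2\beta Y+O(\epsilon)\le2Y$. This completes the induction.

\emph{Exact iterations after a reset.} Choose $R$, independent of $\epsilon$, so that for small $\epsilon$
\[
\frac{R^{-2}+2Y}{1-b_1}\le\frac\iota{1+C}.
\]
Let $d$ be the largest integer with $b_0^dY\ge R\epsilon$. Let $v^{(0)}=v^*,v^{(1)},\dots$ be generated by consecutive exact iterations before $\Nout$. We claim that Lemma \ref{lem:zigzag} applies to $v^{(i)}$ for all $i\le d$. Suppose that it applies to all earlier vectors. Then $\|v^{(i)}\|\ge b_0^iY\ge R\epsilon$, and
\[
b_1^{-(i-l)}R\epsilon\le\|v^{(l)}\|\le2Yb_1^l\qquad(0\le l\le i).
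\]
Hence $\sum_{l\le i}\zeta(v^{(l)})\le\iota/(1+C)$. Since $\lambda(v^*)=0$, both $\zeta(v^{(i)})$ and $|\lambda(v^{(i)})|$ are at most $\iota$. This proves the claim. Each of these iterations therefore has $\|s_k\|\le2G_k\le4Y$.

\emph{Progress.} For $1\le k<\Nout$, we have shown that $2\epsilon\|s_k\|=O(Y^2)$, unless $k>d$ and $\xi_{k-1}=\dots=\xi_{k-d}=1$. In that case $2\epsilon\|s_k\|=O(\epsilon^{3/2})$. The probability of that case is at most
\[
p^d=b_0^{d\theta_0}\le\Big(\frac{R\epsilon}{b_0Y}\Big)^{\theta_0}.
\]
By Markov's inequality and \eqref{scales}, there is a $C'$ independent of $\epsilon$ such that
\[
\Pr(\Nout\le\bar k)\le\E\Big[\sum_{1\le k<\min(\bar k,\Nout)}2\epsilon\|s_k\|\Big]\le C'\bar kY^2=C'\bar k\epsilon^\omega .
\]
Since $N_\epsilon\ge\Nout$, the result follows with $\kappa_6=1/(2C')$.
\end{proof}

Let $1/2<p<1$. When $\smin\ge\bar\sigma$, Theorems \ref{th:upper} and \ref{th:krylov} identify $\omega_{2,1}$ as the exact worst-case exponent for Krylov steps. Without that condition, they only place the exponent in the interval $[\omega_{2,1},\omega_{2,2}]$.

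\section{Conclusion and perspectives}

For the method of \cite{BG} and $1/2<p<1$, we have found the worst-case expected complexity, up to a constant factor, for every continuous nondecreasing forcing function of the gradient norm. The residual tests of \cite{BG} can be relaxed to forcing terms that decay like an arbitrarily small power, and no further. Loose subproblem solutions and unreliable models each preserve the order $\epsilon^{-3/2}$ when taken alone, but together they change the exponent.

Two questions remain open. The first is the exact exponent for Krylov steps when accurate iterations can be rejected. The second concerns the inaccurate estimates in our examples, which depend on the current iterate in a deliberately harmful way. Assumption \ref{ass:p} allows this. We do not know whether a polynomial loss can occur for errors with more structure, such as those produced by uniform subsampling.

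\begin{thebibliography}{99}
\small
\bibitem{Akaike} H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, \emph{Ann. Inst. Statist. Math.} 11 (1959), 1--16.
\bibitem{BG} S. Bellavia and G. Gurioli, Stochastic analysis of an adaptive cubic regularisation method under inexact gradient evaluations and dynamic Hessian accuracy, arXiv:2001.10827, 2020.
\bibitem{BGM} S. Bellavia, G. Gurioli and B. Morini, Adaptive cubic regularization methods with dynamic inexact Hessian information and applications to finite-sum minimization, \emph{IMA J. Numer. Anal.} 41 (2021), 764--799.
\bibitem{BGMT} S. Bellavia, G. Gurioli, B. Morini and Ph.L. Toint, Adaptive regularization for nonconvex optimization using inexact function values and randomly perturbed derivatives, \emph{J. Complexity} 68 (2022), 101591.
\bibitem{BCS} A.S. Berahas, L. Cao and K. Scheinberg, Stochastic and noisy oracles in smooth continuous optimization, arXiv:2610.41086, 2026.
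\bibitem{Birgin} E.G. Birgin, J.L. Gardenghi, J.M. Mart\'inez, S.A. Santos and Ph.L. Toint, Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models, \emph{Math. Program.} 163 (2017), 359--368.
\bibitem{CDHS} Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.} 184 (2020), 71--120.
\bibitem{CGT10} C. Cartis, N.I.M. Gould and Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, \emph{SIAM J. Optim.} 20 (2010), 2833--2852.
\bibitem{ARC1} C. Cartis, N.I.M. Gould and Ph.L. Toint, Adaptive cubic regularisation methods for unconstrained optimization. Part I, \emph{Math. Program.} 127 (2011), 245--295.
\bibitem{ARC2} C. Cartis, N.I.M. Gould and Ph.L. Toint, Adaptive cubic regularisation methods for unconstrained optimization. Part II, \emph{Math. Program.} 130 (2011), 295--319.
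\bibitem{CS} C. Cartis and K. Scheinberg, Global convergence rate analysis of unconstrained optimization methods based on probabilistic models, \emph{Math. Program.} 169 (2018), 337--375.
\bibitem{CuS} F.E. Curtis and K. Scheinberg, Adaptive stochastic optimization, arXiv:2001.06699, 2020.
\bibitem{DES} R.S. Dembo, S.C. Eisenstat and T. Steihaug, Inexact Newton methods, \emph{SIAM J. Numer. Anal.} 19 (1982), 400--408.
\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~I, 3rd ed., Wiley, 1968.
\bibitem{LL} H. Li and Z. Lin, Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity, \emph{J. Mach. Learn. Res.} 24 (2023).
\bibitem{NP} Yu. Nesterov and B.T. Polyak, Cubic regularization of Newton method and its global performance, \emph{Math. Program.} 108 (2006), 177--205.
\bibitem{SX} K. Scheinberg and M. Xie, First- and second-order stochastic adaptive regularization with cubics: high probability iteration and sample complexity, arXiv:2308.13161, 2023.
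\bibitem{WZLL} Z. Wang, Y. Zhou, Y. Liang and G. Lan, A note on inexact condition for cubic regularized Newton's method, arXiv:1808.07384, 2018.
\bibitem{Zhou} D. Zhou, Sharp first-order lower bounds for higher-order smooth nonconvex optimization, arXiv:2606.05438, 2026.
\end{thebibliography}

\end{document}
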